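# Online Isotonic Regression under Locally Random Permutations

Claude

*Autonomous unpublished manuscript*

## Abstract

Online isotonic regression has linear regret when an adversary orders the data, and regret $\tilde\Theta(T^{1/3})$ when the order is uniformly random. We ask what happens when the order is random only locally: in every set of at most $k$ data points, each point is equally likely to arrive last. We determine the minimax regret for every $k$, up to logarithmic factors. It is $T^{1/3}+T^{\frac12+\frac1{2\kappa}}/k$, where $\kappa$ is the largest odd integer not exceeding $k$. Learning thus becomes possible at $k=3$, no constant $k$ beats $\sqrt T$, and the random permutation rate returns at $k\approx T^{1/6}$. Up to logarithms, these three conclusions persist even if every $k$ points arrive in exactly uniform relative order. One efficient algorithm attains the rate for all $k$.

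## 1 Introduction

*Isotonic regression* fits a non-decreasing function to labeled points on the real line. In its online version, the $T$ instances are presented one at a time, and the learner must predict each label in $[0,1]$ before seeing it. The learner's *regret* is its total squared loss minus that of the best isotonic function in hindsight.

The difficulty of the problem depends on the order of the data. An adversary who presents the instances as a binary search forces linear regret [12]. Kotłowski, Koolen and Malek [13] showed that shuffling the adversary's data uniformly brings the minimax regret down to $\tilde\Theta(T^{1/3})$. Their analysis rests on a leave-one-out symmetry: given the set of points seen so far, each is equally likely to be the newest. This holds in every round only for the uniform distribution on all $T!$ orders.

The assumption is meant to express that the order of collection is unrelated to the data. Our evidence for this typically comes from rank statistics, such as Kendall's $\tau$, which compare a few points at a time. We therefore ask: *How much of the benefit of a random permutation remains if the leave-one-out symmetry holds only within small sets of points?*

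**Our contributions** Call a random order *$k$-fair* if, in every fixed set of at most $k$ points, each point is equally likely to arrive last. We find the minimax regret under $k$-fair orders for all $2\le k\le T$ (Theorem 2.1). Up to logarithmic factors, it behaves as follows.

| $k$ | $2$ | $3,4$ | $5,6$ | $7,8$ | $\cdots$ | $\log T\le k\le T^{1/6}$ | $k\ge T^{1/6}$ |
|---|---|---|---|---|---|---|---|
| regret | $T$ | $T^{2/3}$ | $T^{3/5}$ | $T^{4/7}$ | $\cdots$ | $\sqrt T/k$ | $T^{1/3}$ |

Section 3 attains these rates with an algorithm that knows neither $k$ nor $T$.

The main work is in the lower bounds of Section 4, which show that a locally random order can hide a long binary search. The bound $\tilde\Omega(\sqrt T/k)$ holds even for *$k$-wise uniform* orders, in which every $k$ points appear in exactly uniform relative order, and even for noise-free binary labels. Our main tool is to perturb the uniform distribution by a complex amount, chosen so that the likelihood ratio stays bounded, and then to return to real perturbations by polynomial extrapolation.

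**Related work** The rate $T^{1/3}$ is known when the instances are given in advance [12] and when the order is uniform [13]. Recent general results on random-order learning, such as [2, 17], also assume a uniform order. We know of no earlier regret bounds for isotonic regression under locally random orders.

In the hashing literature, $k$-fair orders are called $k$-restricted min-wise independent [4], and $k$-wise uniform orders are called $k$-rankwise independent [9]. The closest work to ours is by Kesselheim, Kleinberg and Niazadeh [10]. They proposed approximate $k$-wise uniformity as an arrival model, proved that $k=3$ gives constant success probability in the secretary problem, and asked which other online guarantees survive. They also used relative orders to control polynomials in the arrival positions, as our upper bound does. Limited independence of the arrival *times* is a different assumption, studied for search trees in [11]; see Section 3.1.

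The duality between limited independence and low-degree tests is standard [1], as is the role of Chebyshev polynomials in such problems [14]. Complex evaluation of generating polynomials is familiar from trace reconstruction [6, 15]. The dyadic merging in Section 4.1 is in the spirit of Young's integral [18], and Appendix B uses the usual dyadic factorization of the triangular matrix. Permutations with a planted increasing subsequence were studied in total variation by Pinsky [16].

## 2 Problem Setup

The adversary chooses $T\ge3$ items $(x_i,y_i)\in\mathbb R\times[0,1]$, $i\in[T]$, with distinct instances $x_i$. It also chooses a distribution $\mu$ on orders of $[T]$. An order $\sigma\sim\mu$ is drawn. In round $t$ the learner sees $x_{\sigma_t}$, predicts $\hat y_{\sigma_t}$, and then sees $y_{\sigma_t}$. Its expected regret is

$$R_T:=\mathbb E\sum_{i=1}^T(y_i-\hat y_i)^2-\sum_{i=1}^T(y_i-y_i^*)^2,$$

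where $y^*$ is the isotonic regression of the whole data set. The data are *noise-free* if $y=y^*$.

We say that $\mu$ is *$k$-fair* if, for every $A\subseteq[T]$ with $|A|\le k$, each $j\in A$ arrives last in $A$ with probability $1/|A|$. It is *$k$-wise uniform* if the relative order of every such $A$ is uniform. The second property implies the first. For $k\le3$ they coincide: writing $\prec$ for "arrives before", 3-fairness gives

$$\Pr(a\prec b\prec c)=\Pr(a\prec b)-\Pr(a\prec b,\ c\prec b)=\tfrac12-\tfrac13=\tfrac16 .$$

Throughout, $\kappa$ is the largest odd integer not exceeding $k$, and $U$ is the uniform distribution on orders. Logarithms are natural, and $c,C$ denote positive absolute constants. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides absolute constants and absolute powers of $\log T$, with no dependence on $k$.

**Theorem 2.1.** *Let $2\le k\le T$ and $\Gamma=T^{\frac12+\frac1{2\kappa}}/k$. The minimax regret under $k$-fair orders is*

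$$\tilde\Theta\big(T^{1/3}+\Gamma\big),\qquad\text{and it is }\ \tilde\Theta(1+\Gamma)\ \text{ for noise-free data.}$$

*Under $k$-wise uniform orders the same rates hold if $k\le3$ or $k\ge\log T$. For the remaining $k$, the upper bounds still hold and the regret is $\tilde\Omega(\sqrt T)$.*

### 2.1 Tests and records

Both notions of local randomness say that $\mu$ agrees with $U$ on a linear space of tests. Let $s^j\in\{0,1\}^T$ indicate the items that arrive before item $j$, and define

$$\mathcal F_k:=\Big\{\,h=\sum_{j=1}^T w_j(s^j)\ :\ \text{each }w_j\text{ is a polynomial of degree at most }k-1\Big\}.$$

Since $s^j$ is binary and $s^j_j=0$, we may take $w_j$ to be multilinear and free of its $j$-th variable. The monomial $\prod_{i\in A}s^j_i$ indicates that $j$ is last in $A\cup\{j\}$. Hence $\mu$ is $k$-fair if and only if $\mathbb E_\mu h=\mathbb E_Uh$ for all $h\in\mathcal F_k$. In the same way, $k$-wise uniformity corresponds to the span $\mathcal U_k$ of the functions that depend only on the relative order of $k$ items. Both spaces contain the constants.

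An item is a *record* if all items that arrive before it have smaller indices. Let $\mathrm{rec}$ be the number of records. Call $h$ *normalized* if $h\ge0$ and $\mathbb E_Uh=1$.

**Lemma 2.2.** *Let $\nu$ be a distribution on orders with $\mathbb E_\nu h\le2$ for every normalized $h\in\mathcal F_k$ (respectively $\mathcal U_k$). Then every learner has $R_T\ge\frac18\mathbb E_\nu\,\mathrm{rec}$ on some noise-free data under some $k$-fair (respectively $k$-wise uniform) order.*

*Proof.* The functional $h\mapsto\mathbb E_Uh-\frac12\mathbb E_\nu h$ is non-negative on the non-negative tests. By Farkas' lemma, it is represented on the test space by a non-negative measure $\mu'$. Then $\mu=\mu'+\frac12\nu$ agrees with $U$ on all tests, and in particular has total mass one.

We generate the data by the binary search of [12], independently of $\sigma\sim\mu$. Let $y_1,\dots,y_T$ be independent fair bits and let $x_i=\sum_{l<i}(1-2y_l)2^{-l}$. For $i<j$, the difference $x_j-x_i$ has the sign of $1-2y_i$. So every item labeled 0 lies to the left of every item labeled 1, and the data are noise-free.

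When a record $i$ arrives, everything the learner has seen is a function of $\sigma$ and $y_1,\dots,y_{i-1}$. Its expected loss on $y_i$ is therefore at least $\frac14$. Averaged over the data, $R_T\ge\frac14\mathbb E_\mu\,\mathrm{rec}\ge\frac18\mathbb E_\nu\,\mathrm{rec}$. $\square$

### 2.2 Two simple lower bounds

The increasing order and its reverse, each taken with probability $\frac12$, form a 2-wise uniform distribution [10]. On the data above this gives $R_T\ge T/8$, which settles $k=2$.

The distribution $U$ is $k$-wise uniform for every $k$. The $\Omega(T^{1/3})$ lower bound of [12] applies to it [13, Section 2.3], and hence to all our models.

## 3 An Algorithm for All $k$

In this section we number the items so that $x_1<\dots<x_T$. The algorithm uses past instances as a substitute for a known design.

Predict $\frac12$ in round 1. For $m=1,2,4,\dots$ with $m<T$, *epoch $m$* consists of rounds $m+1,\dots,\min\{2m,T\}$. The first $m$ instances cut the line into $m+1$ gaps. During the epoch, run a fresh copy of Exponential Weights, with learning rate $\frac12$ and uniform prior, over the non-decreasing functions from gaps to $\{0,\frac1K,\dots,1\}$. Take $K=\lceil(m/\log(m+2))^{1/3}\rceil$. This is the algorithm of [12] applied to the gaps, and their dynamic program runs it in time $O(mK)$ per round.

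For noise-free data we use a simpler rule. In epoch $m$, copy the label of the nearest instance on the left among the first $m$, or predict 0 if there is none.

Both rules suffer when many items fall into one gap. For $0\le l<T$, let $Z_{m,l}$ count the items $i>l$ that arrive in epoch $m$ and for which none of $l+1,\dots,i$ arrived in the first $m$ rounds. Put $\bar Z=\max_{m,l}\mathbb E Z_{m,l}$.

**Lemma 3.1.** *For any $\mu$, the algorithm has $R_T\le CT^{1/3}\log^{2/3}T+C\bar Z\log T$. On noise-free data, the copying rule has $R_T\le1+C\bar Z\log T$.*

*Proof.* Fix an epoch. There are $\binom{m+1+K}{K}\le(m+2)^K$ experts, so the regret to the best of them is at most $2K\log(m+2)$ [5, Proposition 3.1]. The best isotonic function of the gaps equals the average label on each level set that contains data. As in [12], rounding it to the grid therefore costs at most $m/(4K^2)$. So the regret in the epoch to any isotonic function of the gaps is $O(m^{1/3}\log^{2/3}(m+2))$.

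Let $y_0^*=0$ and $d_l=y^*_{l+1}-y^*_l$, so that $d_l\ge0$ and $\sum_l d_l\le1$. For an item $i$ of the epoch, let $i^-$ be the largest index below $i$ among the first $m$ arrivals, or 0 if there is none. Then $i\mapsto y^*_{i^-}$ is an isotonic function of the gaps. Item $i$ is counted in $Z_{m,l}$ exactly when $i^-\le l<i$, so

$$\sum_{i\text{ in epoch }m}(y_i^*-y^*_{i^-})=\sum_l d_lZ_{m,l}.$$

Squared loss is 2-Lipschitz on $[0,1]$. The expected loss of this function in the epoch thus exceeds that of $y^*$ by at most $2\bar Z$. On noise-free data, the copying rule predicts exactly $y^*_{i^-}$. Summing over epochs proves both claims. $\square$

**Lemma 3.2.** *Let $\mu$ be $k$-fair.*

1. *If $k\ge3$, then $\bar Z\le C\sqrt k\;T^{\frac12+\frac1{2\kappa}}$.*
2. *If $k>2\lceil\log T\rceil$, then $\bar Z\le C\big(\sqrt T\,(\log T)^{3/2}/k+\log T\big)$.*

The proof, in Appendix A, builds tests in $\mathcal F_k$ that are large whenever an interval of items arrives ahead of or behind schedule. Using part 1 for $3\le k\le2\lceil\log T\rceil$ and part 2 for larger $k$ gives all the upper bounds of Theorem 2.1. The case $k=2$ is trivial.

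### 3.1 Positions versus relative orders

Assumptions on the *positions* of items are far more powerful. Suppose that every two items occupy a uniformly random pair of distinct rounds. Chebyshev's inequality then gives $\bar Z=O(\log T)$ (Appendix A), much as for treaps with pairwise independent priorities [11], so the regret is $\tilde O(T^{1/3})$. We show next that an assumption on relative orders must involve about $T^{1/6}$ items at a time to give the same guarantee.

## 4 Lower Bounds

We apply Lemma 2.2 to orders that open with a sorted random sample of the items. The task is to show that no normalized test has a large mean on such an order.

We use two classical facts about a polynomial $Q$ of degree at most $d$ [3, 7]. *Markov's inequality* says that if $|Q|\le1$ on $[0,1]$, then $|Q'|\le2d^2$ there. *Bernstein's growth bound* says that if $Q$ has complex coefficients and $|Q|\le1$ on $[-1,1]$, then

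$$|Q(z)|\le\Big(|z|+\sqrt{1+|z|^2}\Big)^d\le\min\big\{e^{d|z|},\,(1+2|z|)^d\big\}\qquad\text{for all }z\in\mathbb C.\tag{1}$$

We write $\mathrm i=\sqrt{-1}$.

### 4.1 The square-root barrier

**Theorem 4.1.** *For $2\le k\le\sqrt T$, every learner has $R_T\ge c\sqrt T/(k\sqrt{\log T})$ on some noise-free data under some $k$-wise uniform order.*

Fix a normalized $h\in\mathcal U_k$ and a probability $p\le1/(k\sqrt T)$. A *schedule* $S$ is a list of disjoint *blocks* $B_1,B_2,\ldots\subseteq[T]$, each of size at least $k^2$, with times $0\le t_1\le t_2\le\dots\le1$. It defines a random order as follows.

- Each item of a block is independently *planted* with probability $p$, in which case it receives the time of its block.
- All other items receive independent uniform times in $[0,1]$.
- Items arrive in order of time. Ties are broken by position in the list of blocks, and then uniformly at random.

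Let $g(S)$ be the mean of $h$ under this order. Let $G_r$ be the supremum of $g(S)$ over schedules with at most $r$ distinct times. Then $G_0=1$ and $G_r\le\max h<\infty$.

**Lemma 4.2.** *Let $S$ have at most $r$ distinct times.*

1. *Deleting a block of size $n$ from the list changes $g(S)$ by at most $Cpk\sqrt n\,G_{r+1}$.*
2. *Merging two consecutive blocks with the same time and total size $n$ changes $g(S)$ by at most $Cp^2k^2n\,G_{r+1}$.*

*Proof.* Let $B=B'\cup B''$, where $B',B''$ are consecutive blocks with common time $t_0$, or where $B'$ is a block with time $t_0$ and $B''=\emptyset$. Let $n=|B|\ge k^2\ge4$. Let $P(z)$ be the mean of $h$ when the items of $B$ are planted with probability $z$ in place of $p$. This is a polynomial in $z$. We claim that

$$|P(z)|\le e^{26}\,G_{r+1}\qquad\text{for all complex }z\text{ with }|z|\le\frac1{k\sqrt n}.\tag{2}$$

*Opening a window.* For $\tau\in(0,1)$, form a schedule $S_\tau$ by deleting $B$ from the list and moving the other blocks. A time $t$ moves to $(1-\tau)t$ for blocks listed before $B$, and to $(1-\tau)t+\tau$ for blocks listed after $B$. Only $t_0$ can split in two, so $g(S_\tau)\le G_{r+1}$.

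Let $W'$ and $W''$ be the first and second halves of the window $[(1-\tau)t_0,\,(1-\tau)t_0+\tau]$. Modify the order given by $S_\tau$ so that each item of $B'$, independently with probability $z$, receives a uniform time in $W'$. Do the same for $B''$ and $W''$. Let $P(z,\tau)$ be the resulting mean of $h$.

The block times and the endpoints of $W',W''$ cut $[0,1]$ into intervals. Their lengths are affine in $\tau$, and their arrangement does not depend on $\tau$. Each item independently lands in one of these intervals or at its block, with probabilities that are affine in each of $z$ and $\tau$. Within an interval or block the order is uniform. Since $h$ is a sum of functions of $k$ items, $P(z,\tau)$ is a polynomial of degree at most $k$ in each variable. The same description shows that $P(z,0)=P(z)$.

*A bounded likelihood ratio.* Under $S_\tau$, the items of $B$ have independent uniform times. For $i\in B$, let $\zeta_i=2/\tau-1$ if the time of $i$ falls in its own half of the window, and let $\zeta_i=-1$ otherwise. Then

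$$P(z,\tau)=\mathbb E_{S_\tau}\Big[h\prod_{i\in B}(1+z\zeta_i)\Big].$$

Both sides are polynomials in $z$, so the identity extends from $[0,1]$ to $\mathbb C$. For real $a,b\in[-\frac12,\frac12]$, take

$$z=-\frac1n+\frac{\mathrm ia}{\sqrt n},\qquad\tau=\frac1n+a^2+b^2.\tag{3}$$

Then $\tau\in(0,1)$ and $|z|^2\le\tau/n$. We have $|1+z\zeta|^2=1-2\zeta/n+\zeta^2|z|^2$. This is at most 1 for $0\le\zeta\le2/\tau$, and at most $1+3/n$ for $\zeta=-1$. Since $h\ge0$, it follows that $|P(z,\tau)|\le e^{3/2}G_{r+1}$.

*Closing the window.* After the substitution (3), $P(z,\tau)$ has degree at most $3k$ in $a$ and at most $2k$ in $b$. Applying (1) in each variable gives, for all complex $a,b$,

$$|P(z,\tau)|\le e^{3/2+6k|a|+4k|b|}\,G_{r+1}.$$

Given $|z|\le1/(k\sqrt n)$, solve (3) for $a$ and $b$ with $\tau=0$. Since $n\ge k^2$, we get $|a|\le2/k$ and $|b|\le3/k$. This proves (2).

For part 1, deleting the block replaces $P(p)$ by $P(0)$, so we apply the Schwarz lemma to $P(z)-P(0)$. For part 2, the bound (2) holds for the polynomials of both the original and the merged schedule. The two orders have the same conditional distribution when at most one item of $B$ is planted. The difference of the two polynomials is therefore divisible by $z^2$, and the Schwarz lemma bounds it at $z=p$ by $2e^{26}G_{r+1}(pk\sqrt n)^2$. $\square$

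*Proof of Theorem 4.1.* Take a non-empty schedule with at most $r$ distinct times, and pick one of these times. Merge the blocks at that time in neighboring pairs until one block remains. This takes at most $\lceil\log_2T\rceil$ sweeps, and the sizes of the pairs in each sweep sum to at most $T$. Then delete the remaining block. Lemma 4.2 gives, for $r\ge1$,

$$G_r\le G_{r-1}+C\big(p^2k^2T\log T+pk\sqrt T\big)G_{r+1}.$$

Set $p=c_0/(k\sqrt{T\log T})$, with an absolute constant $c_0\le1$ so small that the coefficient of $G_{r+1}$ is at most $\frac18$. The quantity $G^*=\sup_r2^{-r}G_r$ is finite, and $2^{-r}G_r\le\frac12G^*+\frac14G^*$ for every $r\ge1$. Hence $G^*=G_0=1$, and so $G_1\le2$.

Now let $n=\lceil1/p\rceil\ge k^2$. Let $\nu$ be the order given by the $\lfloor T/n\rfloor$ blocks $\{1,\dots,n\},\{n+1,\dots,2n\},\dots$, all at time 0. We have shown that $\mathbb E_\nu h\le2$ for every normalized $h\in\mathcal U_k$. Every block with a planted item contributes a record, so

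$$\mathbb E_\nu\,\mathrm{rec}\ge\max\big\{1,\,(1-e^{-1})\lfloor T/n\rfloor\big\}\ge cpT.$$

Lemma 2.2 finishes the proof. $\square$

### 4.2 The exact exponent for small $k$

For $k$-fair orders we can gain the remaining factor $T^{1/(2\kappa)}$.

**Theorem 4.3.** *For $2\le k\le T$, every learner has $R_T\ge c\,T^{\frac12+\frac1{2\kappa}}/(k^4\log T)$ on some noise-free data under some $k$-fair order.*

The gain comes from viewing a test as a line integral. Fix a normalized $h=\sum_jw_j(s^j)\in\mathcal F_k$, with each $w_j$ multilinear and free of its $j$-th variable. Define the 1-form $\omega=\sum_jw_j(v)\,dv_j$ on $\mathbb R^T$.

A *monotone path* is a continuous piecewise linear path $F:[0,1]\to[0,1]^T$ from $\mathbf 0$ to $\mathbf 1$ with non-decreasing coordinates. Give each item $i$ an independent time with distribution function $F_i$. Conditioning the $j$-th term of $h$ on the time of item $j$ shows that

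$$H(F):=\int_F\omega=\mathbb E\,h\ \ge\ 0.\tag{4}$$

The diagonal path generates $U$, so it has $H=1$. Our hard order is generated by the *staircase* $F^p$. This path goes from $\mathbf 0$ to $p\mathbf 1$ by raising coordinates $1,2,\dots,T$ in turn, and then follows the diagonal. The order opens with a sorted sample of expected size $pT$.

Differences between paths are governed by the exterior derivative of $\omega$,

$$\Omega_v(a,b)=\sum_{i,j}\partial_iw_j(v)\,(a_ib_j-a_jb_i).$$

By Stokes' theorem, the integral of $\omega$ around the triangle $v\to v+a\to v+a+b\to v$ is half the average of $\Omega(a,b)$ over that triangle. Let $\|\Omega_v\|$ be the maximum of $|\Omega_v(a,b)|$ over $a,b\in[-1,1]^T$. Put $\delta=1/(384k^2)$, and for $0<\rho\le\delta$ define

$$M:=\max\big\{\|\Omega_{u\mathbf 1+\rho z}\|\ :\ u\in[0,1],\ z\in[-1,1]^T\big\}.$$

If $M$ were large, many small detours would make the integral (4) negative. The next lemma makes this precise.

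**Lemma 4.4.** $\rho M\le Ck^4\big(1+2\rho\sqrt T/\delta\big)^{\kappa-1}$.

*Proof. Leaving the diagonal.* Let $\theta(u)=\min\{1,\,u/\delta,\,(1-u)/\delta\}$ and fix $z\in[-1,1]^T$. The path $F_\lambda(u)=u\mathbf 1+\lambda\theta(u)z$ is monotone for real $|\lambda|\le\delta$, and $\phi(\lambda)=H(F_\lambda)$ is a polynomial in $\lambda$.

A monomial $\prod_{i\in A}v_i\,dv_j$ contributes to $\phi$ a polynomial of degree at most $|A|+1$. Its coefficient of $\lambda^{|A|+1}$ is a multiple of $\int_0^1\theta^{|A|}\theta'\,du=0$. So $\phi$ has degree at most $k-1$, and the even polynomial $\phi(\lambda)+\phi(-\lambda)$ has degree at most $\kappa-1$.

Generate $U$ by independent uniform times $u_i$. Then

$$\phi(\lambda)=\mathbb E\Big[h\prod_i\big(1+\lambda z_i\theta'(u_i)\big)\Big],$$

first for real $|\lambda|\le\delta$ and hence for all complex $\lambda$. For imaginary $\lambda$ with $|\lambda|\le\delta/\sqrt T$, the product has modulus at most $(1+1/T)^{T/2}\le2$, so $|\phi(\lambda)|\le2$. Using $\phi(-\rho)\ge0$ and (1), we obtain

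$$H(F_\rho)\le\phi(\rho)+\phi(-\rho)\le4\big(1+2\rho\sqrt T/\delta\big)^{\kappa-1}=:H^*.\tag{5}$$

*A region where $\Omega$ is nearly constant.* Let $M$ be attained at $(u_0,z_0)$, and let $\Omega^0$ be the form at that point. Choose an interval $J\subseteq[\delta,1-\delta]$ of length $\delta$ whose points all lie within $2\delta$ of $u_0$. From now on take $z=(1-\delta)z_0$.

Every point within $\ell_\infty$ distance $\rho\delta$ of the segment $F_\rho(J)$ has the form $v=u\mathbf 1+\rho((1-\delta)z_0+\delta z')$, with $u\in J$ and $z'\in[-1,1]^T$. Apply Markov's inequality first in $u$, and then along the segment from $z_0$ to $z'$. This gives

$$\|\Omega_v-\Omega^0\|\le2k^2M(2\delta+\delta)=M/64.\tag{6}$$

*Detours.* Splitting vectors into positive and negative parts, we find $a,b\in[0,1]^T$ with $|\Omega^0(a,b)|\ge M/4$. For an ordering $(d_1,d_2,d_3)$ of the three non-negative vectors $a$, $b$ and $2\cdot\mathbf 1-a-b$, let

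$$\alpha=\Omega^0(d_1,d_2)+\Omega^0(d_1+d_2,d_3).$$

The orderings that begin with $(a,b)$ and with $(b,a)$ have values of $\alpha$ that differ by $2\Omega^0(a,b)$. Reversing an ordering changes the sign of $\alpha$. So some ordering has $\alpha\le-M/4$, and we fix it.

Let $\eta=\rho\delta/2$. Replace a piece of $F_\rho(J)$ that runs from $v$ to $v+2\eta\mathbf 1$ by the three steps $\eta d_1,\eta d_2,\eta d_3$. The path remains monotone. The change in $H$ is the integral of $\omega$ around two triangles on which (6) holds. Since $d_1$, $d_2$, $d_1+d_2$ and $d_3$ lie in $[0,2]^T$, this change is at most

$$\frac{\eta^2}2\Big(\alpha+8\cdot\frac M{64}\Big)\le-\frac{\eta^2M}{16}.$$

The segment has room for $\lfloor1/\rho\rfloor\ge1/(2\rho)$ such detours. Making all of them and using (4) and (5), we get $0\le H^*-\rho\delta^2M/128$, which is the claim. $\square$

The staircase and the diagonal enclose a thin surface, and Appendix B bounds the integral of $\Omega$ over it.

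**Lemma 4.5.** *Let $\Lambda=\lceil\log_2T\rceil+1$. If $\rho=2ek\Lambda p$, then $H(F^p)\le1+p\rho M$.*

*Proof of Theorem 4.3.* Take $p=c_0T^{-\frac12+\frac1{2\kappa}}/(k^4\Lambda)$ and $\rho=2ek\Lambda p$. For a small absolute constant $c_0$, we have $\rho\le\delta$ and $2\rho\sqrt T/\delta\le T^{\frac1{2\kappa}}/k$. Lemma 4.4 then gives

$$\rho M\le Ck^4\,(1+1/k)^{k}\,T^{\frac{\kappa-1}{2\kappa}}\le eCk^4\,T^{\frac12-\frac1{2\kappa}}.$$

After decreasing $c_0$ if necessary, $p\rho M\le1$, so $H(F^p)\le2$ by Lemma 4.5. This holds for every normalized $h\in\mathcal F_k$. The order generated by $F^p$ has at least $pT$ records in expectation, and Lemma 2.2 finishes the proof. $\square$

### 4.3 Combining the bounds

*Proof of Theorem 2.1.* Section 3 gave the upper bounds, and Section 2.2 gave the lower bound $\Omega(T^{1/3})$. It remains to prove the noise-free lower bounds.

For $k<\log T$, Theorem 4.3 gives $\tilde\Omega(\Gamma)$ under $k$-fair orders, and these are $k$-wise uniform when $k\le3$. In the same range, Theorem 4.1 gives $\tilde\Omega(\sqrt T)$ under $k$-wise uniform orders.

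For $k\ge\log T$ we have $T^{1/(2\kappa)}=O(1)$. If $k\le\sqrt T$, Theorem 4.1 gives $\tilde\Omega(\Gamma)$ under both notions. If $k>\sqrt T$, then $\Gamma=O(1)$. Finally, Lemma 2.2 with $\nu=U$ gives the lower bound $\Omega(1)$ for every $k$. $\square$

The proof of Lemma 2.2 shows that any $\mu$ forces noise-free regret at least $\frac14\mathbb E_\mu\,\mathrm{rec}$. Our upper bounds therefore also limit the number of records, while our lower bounds produce orders with many records. This yields a purely combinatorial statement.

**Corollary 4.6.** *The largest expected number of records in a $k$-fair permutation of $[T]$ is $\tilde\Theta\big(1+T^{\frac12+\frac1{2\kappa}}/k\big)$.*

## 5 Conclusion

We determined how the regret of online isotonic regression falls from $T$ to $T^{1/3}$ as the leave-one-out symmetry is imposed on larger and larger sets. Triples already make learning possible. The full benefit of shuffling, however, requires symmetry on sets of size about $T^{1/6}$. The obstacle is at the start of the sequence: an order that is exactly uniform on every $k$ points can still open, with probability one half, with about $\sqrt T/k$ rounds of binary search.

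**Open problem** For $k$-wise uniform orders with fixed $k\ge4$, our results place the regret exponent between $\frac12$ and $\frac12+\frac1{2\kappa}$. The line integral argument does not extend to these orders, and we leave their exact exponent open. We also do not know whether the forward algorithms of [13] attain the rates of Theorem 2.1.

## A Proof of Lemma 3.2

Fix $m$ and $l$, and write $Z=Z_{m,l}$ and $m'=\min\{2m,T\}$. For an integer $R\ge1$, put

$$n=\lceil RT/m\rceil,\qquad I=\{l+1,\dots,l+n\}\cap[T].$$

Then $|I|\le\min\{T,\,2RT/m\}$. Let $N(t)$ count the items of $I$ among the first $t$ arrivals, and let $X(t)=N(t)-|I|t/T$.

Suppose that $|X(m)|<R$ and $|X(m')|<R$. If $|I|=n$, then $N(m)>0$. Otherwise $I$ contains every item above $l$. In both cases all items counted by $Z$ belong to $I$, so $Z\le N(m')<5R$. Hence

$$\Pr(Z\ge5R)\le\Pr\big(\max\{|X(m)|,|X(m')|\}\ge R\big).\tag{7}$$

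If item $j$ arrives in round $t+1$, then $t=\sum_is^j_i$ and $X(t)=\sum_i(\mathbb 1[i\in I]-|I|/T)\,s^j_i$. So for every polynomial $Q$ of total degree at most $k-1$, the sum $\sum_{t=0}^{T-1}Q(t,X(t))$ belongs to $\mathcal F_k$. It therefore has the same mean under $\mu$ as under $U$.

Under $U$, the count $N(t)$ is hypergeometric. Its even central moments are at most those of the corresponding binomial variable [8, Theorem 4]. Bernstein's moment inequality for the binomial then gives, for even $q\ge2$,

$$\big(\mathbb E_UX(t)^q\big)^{1/q}\le C\Big(\sqrt{q|I|t/T}+q\Big).\tag{8}$$

**Part 1.** Take $q=\kappa-1$. We have $X(0)=X(T)=0$, and $X$ changes by at most 1 per round. So if $|X(t)|\ge R$ for some $t$, then $|X|\ge R/2$ at no fewer than $R/2$ times in $\{0,\dots,T-1\}$. In that case $\sum_{t<T}X(t)^q\ge(R/2)^\kappa$. By (7) and (8),

$$\Pr(Z\ge5R)\le(2/R)^\kappa\;T\big(C\sqrt{kT}\big)^{\kappa-1}\le(R_0/R)^\kappa,\qquad R_0=C'\sqrt k\;T^{\frac12+\frac1{2\kappa}},$$

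for an absolute constant $C'$. Since $\kappa\ge3$, we conclude that $\mathbb EZ\le5+5\sum_{R\ge1}\min\{1,(R_0/R)^\kappa\}=O(R_0)$.

**Part 2.** Take $q=2\lceil\log T\rceil\le k-1$ and

$$d=\min\Big\{\big\lfloor(k-1)/q\big\rfloor,\ \big\lfloor\sqrt{T/m'}\big\rfloor\Big\}\ge1.$$

We weight the rounds by the Fejér polynomial $V$, of degree $d-1$, defined by

$$V(\sin^2\psi)=\frac{\sin^2(d\psi)}{d^2\sin^2\psi}.$$

On $(0,1]$ it satisfies $0\le V(u)\le\min\{1,\,1/(d^2u)\}$, and hence $V(u)\sqrt u\le1/d$. Since $2\psi/\pi\le\sin\psi\le\psi$ on $[0,\pi/2]$, we also have $V(u)\ge4/\pi^2$ for $0\le u\le1/d^2$. This range includes $u=m/T$ and $u=m'/T$.

The polynomial $(V(t/T)X)^q$ has total degree $dq\le k-1$. By (8),

$$\mathbb E_\mu\sum_{t<T}\big(V(t/T)X(t)\big)^q\le T\beta^q,\qquad\text{where }\ \beta=C\big(\sqrt{q|I|}/d+q\big).$$

On the event on the right of (7), the sum is at least $(4R/\pi^2)^q$. So whenever $R\ge7\beta$, we have $\Pr(Z\ge5R)\le Te^{-q}\le1/T$, and thus $\mathbb EZ\le5R+1$.

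Finally, $1/d\le C(q/k+\sqrt{m/T})$ and $|I|\le\min\{T,\,2RT/m\}$ imply

$$\beta\le C\big(q^{3/2}\sqrt T/k+\sqrt{qR}+q\big).$$

Hence $R\ge7\beta$ holds for $R=\lceil C'(q^{3/2}\sqrt T/k+q)\rceil$ with a large absolute constant $C'$. $\square$

**The claim of Section 3.1.** If every two items occupy a uniformly random pair of distinct rounds, then $\mathbb EX(t)^2=\mathbb E_UX(t)^2\le|I|t/T$. So (7) gives $\Pr(Z\ge5R)\le6/R$. Since $Z\le T$, it follows that $\mathbb EZ=O(\log T)$.

## B Proof of Lemma 4.5

Let $\mathbf e_j$ be the $j$-th unit vector. For $s\in[0,1]$, put $\xi^j=\mathbf e_1+\dots+\mathbf e_{j-1}+s\,\mathbf e_j$. Consider the $T$ triangles parametrized by $(t,s)\mapsto tp\,\xi^j$ on $[0,1]^2$. Their boundaries add up to the staircase from $\mathbf 0$ to $p\mathbf 1$, followed by the diagonal back to $\mathbf 0$. By Stokes' theorem,

$$H(F^p)-1=p^2\int_0^1\!\!\int_0^1t\sum_j\Omega_{tp\xi^j}(\xi^j,\mathbf e_j)\,ds\,dt.\tag{9}$$

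Bounding the $T$ terms separately would lose too much, so we first separate the dependence on $j$. Fix $s$. We construct random vectors $a,b\in[-1,1]^T$ such that

$$\xi^j=\Lambda\,\mathbb E[b_j\,a]\qquad\text{for every }j.\tag{10}$$

Draw a level $\ell$ uniformly from $\{0,\dots,\Lambda-1\}$. If $\ell=0$, let $b$ consist of independent random signs and let $a=sb$. If $\ell\ge1$, give an independent random sign to each dyadic interval of length $2^\ell$. Let $a_i$ be the sign of the interval containing $i$ if $i$ lies in its left half, and 0 otherwise. Define $b_i$ in the same way with right halves. For $i<j$, there is exactly one level at which $i$ and $j$ lie in the left and right halves of one interval. For $i\ge j$ there is none. Level 0 supplies the entry $s$ at $i=j$, and (10) follows.

Next, expand $\Omega_v=\sum_{d=0}^{k-2}\Omega^{(d)}[v,\dots,v]$, where $\Omega^{(d)}$ is symmetric and $d$-linear in the bracketed arguments. For $z\in[-1,1]^T$, the polynomial $\lambda\mapsto\Omega_{\lambda\rho z}$ has norm at most $M$ on $[-1,1]$. Evaluate it on any pair of vectors from $[-1,1]^T$. By (1), the result has modulus at most $eM$ on the disc $|\lambda|\le1/k$. Cauchy's estimate gives

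$$\|\Omega^{(d)}[z,\dots,z]\|\le eM(k/\rho)^d.$$

The polarization formula costs a factor of at most $d^d/d!\le e^d$. Hence

$$\|\Omega^{(d)}[a^1,\dots,a^d]\|\le eM(ek/\rho)^d\qquad\text{for all }a^1,\dots,a^d\in[-1,1]^T.$$

Let $(a^0,b^0),\dots,(a^d,b^d)$ be independent copies of $(a,b)$, and let $\circ$ denote the coordinatewise product. By (10) and multilinearity,

$$\sum_j\Omega^{(d)}[\xi^j,\dots,\xi^j](\xi^j,\mathbf e_j)=\Lambda^{d+1}\,\mathbb E\ \Omega^{(d)}[a^1,\dots,a^d]\big(a^0,\ b^0\circ\dots\circ b^d\big).$$

All vectors on the right lie in $[-1,1]^T$. Since $ek\Lambda p/\rho=\frac12$, the sum over $j$ in (9) has absolute value at most

$$eM\Lambda\sum_{d\ge0}(ek\Lambda p/\rho)^d=2eM\Lambda.$$

Therefore $H(F^p)-1\le ep^2\Lambda M\le p\rho M$. $\square$
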